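# Recovering the Clock from Pooled Snapshots of a Spreading Diffusion and an Independent Companion

Claude

*Autonomous unpublished manuscript*

## Abstract

When agents are observed once, at hidden times, the data follow a mixture of snapshot laws. Recent identifiability results for this setting take the initial law and the sampling-time distribution as known, and are either local or conditional on identifiability of the mixture. We remove these requirements when each observation has two known blocks that are independent given the time.

The first block is a diffusion on $\mathbb R^d$ with nondegenerate additive noise and linear plus smooth bounded drift, started from a bounded region or from a suitable law with Gaussian tails. The second need only have an upper tail that becomes heavier with time. Sampling times follow an arbitrary unknown law on a bounded interval. We consider four model classes: bounded drift, known linear part and noise, gradient drift with isotropic noise, and linear Gaussian dynamics.

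Within each class, and for every member of it, the pooled law determines the joint law of state and time up to an increasing change of time. If the blocks are two agents observed simultaneously, no restriction to these classes is needed. The change of time is affine in the first two classes. Under continuous sampling it is affine in the other two as well, unless the snapshots are Gaussian with constant mean. Examples show that the second block, its tail condition, and the Gaussian exception cannot be dropped. We prove no convergence rates.

## 1 Introduction

A destructive single-cell assay records each cell once, and asynchronous cells occupy different stages of the process under study. An ecological survey of tracks or traces has the same structure. If $\rho_t$ is the population law at time $t$ and $\nu$ is the distribution of hidden times, the observer sees only the pooled law $\int\rho_t\,\nu(dt)$.

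Zhao [19] asked when dynamics can be learned from this law. For linear Gaussian stochastic differential equations (SDEs) with uniform sampling, that paper proves local identifiability at almost every parameter. Its global result, Proposition 2.6, assumes that the pooled law determines the *occupation measure*, the distribution of the random snapshot $\rho_T$. Establishing that assumption is left open, even for Gaussian snapshots.

Both results also require $\rho_0$ and $\nu$ to be known. In the motivating applications this is a serious requirement. A densely populated stage may be one that cells cross slowly, or one that was sampled often, and prescribing $\nu$ decides between these explanations in advance. We therefore ask: *can pooled observations determine their own clock?*

Without further structure they cannot, even for Brownian motion. We show that one additional ingredient suffices in large nonlinear classes: a second block of variables, independent of the first given the time, whose extreme values indicate late times. It may be an uncoupled gene, another regulatory module, a second agent observed at the same moment, or an uncalibrated time stamp. Its law need not be known.

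**Related work** We group earlier results by what is supplied to the observer.

*Time-labelled snapshots.* Identifiability from labelled marginals is studied for linear SDEs in [8], for gradient flows in [7], and for general drifts under rank or genericity conditions in [15, 18]. Our theorem reduces the pooled problem to the labelled one.

*Pooled snapshots with a known clock.* The closest work is [19]. Soulsby et al. [16] discuss the same observation model, also with $\rho_0$ and $\nu$ known.

*A known family of components.* Unrestricted Gaussian location–scale mixtures are not identifiable [13]. Nguyen and Nguyen [14] characterize identifiability of univariate Gaussian mixtures on a prescribed compact parameter set, including curves. Here the curve of components is unknown, and the components need not be Gaussian.

*Conditionally independent measurements.* Standard nonparametric results use three measurements [1, 10], and two are insufficient in general [9]. For a continuous latent variable, [10] also assumes injectivity of certain operators and a known calibration. Mixtures of $m$ arbitrary laws require groups of $2m-1$ replicates [17]. We use two measurements for a continuum of components, and derive injectivity and calibration from the dynamics. Two ideas come from this literature: tails isolate components of two-component mixtures in [11], and independent coordinates compensate for an unknown time change of a Lévy process in [2].

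**Contributions** Under Assumptions 2.1 and 2.2 below, we prove the following.

(i) In each of five settings, the pooled law determines the time-labelled law up to an increasing change of time, with $\rho_0$ and $\nu$ unknown (Theorem 2.5(a)). This establishes the occupation-measure hypothesis of [19] in those settings, with no exceptional parameter set.

(ii) Under explicit conditions the change of time is affine, so physical time is recovered up to its origin and unit (Theorem 2.5(b)). For continuously sampled gradient systems whose snapshots are not constant-mean Gaussians, the drift and noise level are then determined up to the unit of time (Corollary 2.6).

(iii) We give counterexamples when the second block or its tail condition is removed (Proposition 2.7). For compact families with bounded drift, population matching remains consistent when the clock and initial law are also fitted (Corollary 2.8).

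## 2 Pooled laws and identifiability of time

Section 2.1 describes the model and Section 2.2 states the main theorem. Section 2.3 examines its assumptions, and Section 2.4 turns to estimation. All proofs are in Appendix A.

### 2.1 Observation model

The first block evolves in $\mathbb R^d$, $d\ge1$, according to

$$dX_t=\beta(X_t)\,dt+\Sigma\,dW_t,\qquad \beta(x)=Ax+b(x),\qquad D=\Sigma\Sigma^\top\succ0. \tag{2.1}$$

Its law at time $t$ is $\rho_t$.

**Assumption 2.1** (Spreading diffusion)**.**

(a) *The field $b$ is smooth, and it and each of its derivatives are bounded.*

(b) *$X_0=Z_0+R_0$, where $Z_0\sim\mathcal N(0,C_0)$ with $C_0\succeq0$, the vector $R_0$ is bounded, and $(Z_0,R_0)$ is independent of $W$.*

(c) *$AC_0+C_0A^\top+D\succ0$.*

Every initial law with bounded support satisfies (b) and (c), with $C_0=0$. Condition (c) is also automatic when $A=0$. Define $C_t$ and $v(t)$ by

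$$\dot C_t=AC_t+C_tA^\top+D,\qquad v(t)=(C_t)_{11}. \tag{2.2}$$

The matrix $C_t$ describes the tails of $\rho_t$. In general it is not the covariance.

**Assumption 2.2** (Companion and clock)**.**

(a) *The hidden time $T$ has a law $\nu$ on some bounded interval $[0,t_{\max}]$.*

(b) *Given $T=t$, the observation $(X,Y)$ has law $\rho_t\otimes q_t$, where $(q_t)$ is a measurable family of laws on $\mathbb R^{d'}$.*

(c) *Put $F_r(t)=q_t\{y_1>r\}$. For all $0\le s<t\le t_{\max}$, the denominator below is positive and*

$$\frac{\sup_{[0,s]}F_r}{\inf_{[t,t_{\max}]}F_r}\longrightarrow0\qquad(r\to\infty). \tag{2.3}$$

A *model* is a tuple $\theta=(A,b,D,\rho_0,(q_t),\nu,t_{\max})$ satisfying both assumptions. Its pooled law is

$$G(\theta)=\int\rho_t\otimes q_t\;\nu(dt).$$

The division of the coordinates into $X$ and $Y$ is known. Objects belonging to a second model carry a tilde.

**Remark 2.3** (Examples of companions)**.** *The following satisfy (2.3).*

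- *Another module, independent of $X$, that satisfies Assumption 2.1. Its nonlinear drift may be replaced by any bounded adapted process, which permits time dependence and bounded interactions between particles.*
- *A time stamp $h(T)$ with independent Gaussian error, where the strictly increasing function $h$ and the positive error variance are unknown.*
- *A Poisson count whose unknown mean increases strictly with time.*

*The first example needs no data beyond the pooled state vectors, and the full network may be connected. With diagonal noise and independent initial coordinates, take for $X$ a set of genes containing all of its own regulators. Take for $Y$ a gene outside that set with no direct or indirect regulator in it.*

**Lemma 2.4** (Tails and regularity)**.** *Under Assumption 2.1:*

(a) *The law $\rho_t$ determines $C_t$, and $\dot C_t\succ0$. The family $(\rho_t)$ satisfies (2.3) on every bounded interval.*

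(b) *For $t>0$, $\rho_t$ has a smooth positive density. Each of its space–time derivatives has Gaussian decay in $x$, locally uniformly in $t>0$. The density is real-analytic in $t>0$, locally uniformly in $x$.*

Thus $v(t)$ is an increasing time coordinate that can be read from the snapshot itself. Given two models, define

$$\phi=\tilde v^{-1}\circ v\quad\text{on the interval}\quad I=\{t\ge0:\ v(t)\in\tilde v([0,\infty))\}.$$

This function is analytic, with $\phi'>0$.

### 2.2 Global identifiability with an unknown clock

We say that $\nu$ *accumulates* if its support contains a strictly increasing sequence. This holds whenever the support is uncountable, and in particular when $\nu$ has a density.

**Theorem 2.5** (The pooled law determines the labelled law)**.** *Let two models satisfy Assumptions 2.1 and 2.2 and one of the following conditions.*

(I) Bounded drift: *$A=\tilde A=0$.*

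(II) Known linear part and noise: *$A=\tilde A$ and $D=\tilde D$.*

(III) Gradient flow: *$\beta,\tilde\beta$ are gradients, and $D,\tilde D$ are multiples of the identity.*

(IV) Linear Gaussian dynamics: *$b,\tilde b$ are constant, and $\rho_0,\tilde\rho_0$ are Gaussian.*

(V) Simultaneous pairs: *$q_t=\rho_t$ and $\tilde q_t=\tilde\rho_t$.*

*Suppose $G(\theta)=G(\tilde\theta)$. Then:*

(a) *The support of $\nu$ lies in $I$, and $(\phi(T),X,Y)$ has the same law as $(\tilde T,\tilde X,\tilde Y)$. In particular, the occupation measures agree.*

(b) *In cases I and II, $\phi$ is affine. If $\nu$ accumulates, then $\tilde\rho_{\phi(t)}=\rho_t$ for all $t\in I$, and $\phi$ is also affine:*

- *in cases III and IV, unless the laws $\rho_t$, $t>0$, are all Gaussian with a common mean;*
- *in every case, if $A$ has two eigenvalues with different real parts.*

Cases I–IV impose no dynamical model on $Y$, yet its time-resolved law is recovered too. Case I allows arbitrary feedback and includes the tanh-network drifts with constant noise fitted in [19]. Case III includes every scalar diffusion satisfying Assumption 2.1.

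**Idea of the proof** Let $\tau$ be the last sampling time and $L$ the Fokker–Planck operator. Conditioning on a large value of $Y_1$ concentrates $T$ near $\tau$ and reveals $\rho_\tau$. The rate of concentration is unknown. We can nevertheless compare the rates at which two observables approach their limits. When $\tau$ is not isolated, these comparisons reveal the nested spaces

$$V_j=\operatorname{span}\{\rho_\tau,L\rho_\tau,\dots,L^j\rho_\tau\},\qquad j\ge0.$$

The main step shows that these spaces determine the snapshot curve. After a change of time unit, a growth estimate shows that $\tilde L-L$ preserves every $V_j$, so it acts by triangular matrices. If the diffusion matrices agree, this difference generates a transport of mass, which preserves the $L^1$ norm. A real triangular matrix that generates isometries is zero. Gradient flows with unequal noise levels, and linear Gaussian models, need separate arguments. Once the curve is known, linear independence of its snapshots identifies $\nu$ and $(q_t)$.

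For pairs, the pooled law is a Gram operator. Two of its factorizations differ by a unitary map, and tail estimates force that map to respect the order of time.

**Corollary 2.6** (Recovery of the dynamics)**.** *In Theorem 2.5, suppose that $\nu$ accumulates and that $\phi$ is affine with slope $c$.*

(a) *In case III, $\beta=c\tilde\beta$ and $D=c\tilde D$. The same holds for the companion if, in both models, it is a gradient flow with isotropic noise satisfying Assumption 2.1.*

(b) *In cases I and II, $D=c\tilde D$. Moreover $\beta(x)=c\tilde\beta(x)$ wherever the vectors $\nabla\log(\rho_t/\rho_s)(x)$, $s,t>0$, span $\mathbb R^d$.*

(c) *If both initial laws have bounded support, or $0$ belongs to the supports of both sampling laws, then $\phi(0)=0$ and $\rho_0=\tilde\rho_0$.*

For example, take two independent gradient modules as in (a), started from bounded regions and sampled with an unknown density. If the first has a non-Gaussian snapshot at some positive time, one pooled law determines both drifts, both noise levels, both initial laws and the sampling density, up to the unit of time.

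### 2.3 The role of the assumptions

**Proposition 2.7** (Limits of identifiability)**.**

(a) *There are two scalar Brownian motions, with initial laws of bounded support and sampling densities on $[0,1]$, that have the same pooled law and no snapshot in common.*

(b) *Their pooled laws can remain equal after bounded companions are added, even when one companion has a strictly monotone likelihood ratio in time.*

(c) *In cases III–V, $\phi$ can be nonlinear when the snapshots are Gaussian with constant mean, even if $\nu$ has a density.*

Parts (a) and (b) show that neither the companion nor (2.3) can be omitted. Together with case V, part (a) also gives an exact threshold under Assumption 2.1 with a bounded sampling window. Two simultaneous independent observations always determine the occupation measure, and one need not.

### 2.4 Consequences for population matching

The estimator of [19] minimizes the Gaussian-kernel maximum mean discrepancy (MMD) [6] between observed and simulated pooled laws. Theorem 2.5 allows the initial law and clock to be included in this minimization.

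**Corollary 2.8** (Consistency)**.** *Let $\Theta$ be a compact metric space of models with $A=0$, $C_0=0$ and $D_{11}=1$, on which the law of $(T,X,Y)$ is weakly continuous. Let $G_N$ be the empirical law of $N$ independent draws from $G(\theta_0)$, where $\theta_0\in\Theta$. If $\theta_N$ minimizes $\mathrm{MMD}(G_N,G(\theta))$ over $\Theta$, then almost surely the law of $(T,X,Y)$ under $\theta_N$ converges weakly to its law under $\theta_0$.*

The condition $D_{11}=1$ fixes the unit of time. The family may be infinite-dimensional. One example consists of two modules with a fixed bound on each derivative of the drifts (including order zero), diffusion matrices in a compact set of positive definite matrices, all initial laws on a fixed ball, and all sampling laws on a fixed interval.

## 3 Discussion

In the settings of Theorem 2.5, the pooled law contains the whole time-labelled law, up to the stated change of time. The companion supplies a direction of time. The time-homogeneity of the diffusion supplies the snapshot curve and, under the conditions of part (b), its speed.

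The argument uses exact conditional independence and arbitrarily remote tails. It gives no finite-sample rate, and recovery may be badly conditioned. The division into blocks must be known. We do not settle global identifiability for a single coupled block with known $\rho_0$ and $\nu$. We also leave open nonlinear, non-gradient drifts with unknown $A$ when the companion is not a replicate. Stability estimates and discovery of the blocks from data are natural next questions.

## References

[1] E. S. Allman, C. Matias, and J. A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 37, 2009.

[2] D. Belomestny. Statistical inference for time-changed Lévy processes via composite characteristic function estimation. *Ann. Statist.*, 39, 2011.

[3] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[4] H. Dong and Q. S. Zhang. Time analyticity for the heat equation and Navier–Stokes equations. *J. Funct. Anal.*, 279, 2020.

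[5] I. C. Gohberg and M. G. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, 1970.

[6] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *J. Mach. Learn. Res.*, 13, 2012.

[7] V. Guan, J. Janssen, N. Lanzetti, A. Terpin, G. Schiebinger, and E. Robeva. Gradient-flow SDEs have unique transient population dynamics. *AISTATS*, 2026.

[8] V. Guan, J. Janssen, H. Rahmani, A. Warren, S. Zhang, E. Robeva, and G. Schiebinger. Identifying drift, diffusion, and causal structure from temporal snapshots. *J. Mach. Learn. Res.*, 27, 2026.

[9] P. Hall and X.-H. Zhou. Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.*, 31, 2003.

[10] Y. Hu and S. M. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76, 2008.

[11] K. Jochmans, M. Henry, and B. Salanié. Inference on two-component mixtures under tail restrictions. *Econometric Theory*, 33, 2017.

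[12] I. Kolář, P. W. Michor, and J. Slovák. *Natural Operations in Differential Geometry*. Springer, 1993.

[13] D. Le, N. Bariletto, A. Rinaldo, and N. Ho. Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597, 2026.

[14] N. N. Nguyen and X. Nguyen. Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836, 2026.

[15] N. D. Nguyen and V. Malysheva. Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060, 2026.

[16] J. H. Soulsby, A. C. S. Jørgensen, A. Ghosh, and V. Shahrezaei. Ordered diffusion kernels. arXiv:2608.18019, 2026.

[17] R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.*, 47, 2019.

[18] P. Yu and Q. Li. On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814, 2026.

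[19] W. Zhao. Learning stochastic agent dynamics from pooled population snapshots. Preprint, October 2026.

## A Proofs for Section 2

Throughout, $K$ denotes a constant that may change from line to line. We write

$$Lu=\tfrac12\sum_{k,l}D_{kl}\,\partial_{kl}u-\nabla\cdot(\beta u),\qquad \hat u(\xi)=\int e^{\xi\cdot x}\,u(dx).$$

The *top* of a nonzero compactly supported signed measure on $\mathbb R$ is the largest point of its support.

### A.1 Tails, regularity and growth

*Proof of Lemma 2.4.* (a) Variation of constants gives $X_t=Z_t+R_t$, where

$$Z_t=e^{At}Z_0+\int_0^te^{A(t-s)}\Sigma\,dW_s\sim\mathcal N(0,C_t),\qquad R_t=e^{At}R_0+\int_0^te^{A(t-s)}b(X_s)\,ds.$$

On bounded time intervals $|R_t|\le K$. Hence, for every $\xi$ and every unit vector $n$,

$$\big|\log\hat\rho_t(\xi)-\tfrac12\xi^\top C_t\xi\big|\le K|\xi|, \tag{A.1}$$

$$\mathbb P(n\cdot Z_t>r+K)\le\rho_t\{n\cdot x>r\}\le\mathbb P(n\cdot Z_t>r-K). \tag{A.2}$$

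By (A.1), $\rho_t$ determines $C_t$. Differentiating (2.2) gives

$$\dot C_t=e^{At}\dot C_0e^{A^\top t}\succ0. \tag{A.3}$$

Condition (2.3) follows from (A.2) and (A.3). Only boundedness of the process $b(X_s)$ was used, which justifies the first example in Remark 2.3.

(b) The law solves $\partial_t\rho=L\rho$ in distributions. It is smooth for $t>0$ by parabolic regularity, and positive by the strong maximum principle.

Let $u$ be any solution on $\mathcal C=(t-\varepsilon^2,t]\times B(x,\varepsilon)$, where $\varepsilon(1+|x|)\le1$. Parabolic rescaling to the unit cylinder gives coefficients bounded in every $C^k$, uniformly in $x$ and $\varepsilon$. The standard local boundedness and interior Schauder estimates therefore give

$$\varepsilon^{2i+|\alpha|}\,|\partial_t^i\partial_x^\alpha u(t,x)|\le \frac{K_{i,\alpha}}{|\mathcal C|}\int_{\mathcal C}|u|. \tag{A.4}$$

Taking $\varepsilon$ proportional to $(1+|x|)^{-1}$ and using (A.2) proves Gaussian decay.

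For analyticity we iterate local estimates, as in [4]. Restrict $(t,x)$ to a compact subset of $(0,\infty)\times\mathbb R^d$, and choose $\eta\le\frac12$ with $\eta^2<t/2$ on that set. Every time derivative of $\rho$ is a solution. Apply (A.4) $j$ times with $i=1$, $\alpha=0$ and $\varepsilon=\eta/\sqrt j$. The centers move by at most $\eta^2$ in time and $\eta\sqrt j$ in space, so the restriction on $\varepsilon$ holds for large $j$. Since $\rho$ is bounded on the resulting time strip,

$$|\partial_t^j\rho_t(x)|\le K(Kj/\eta^2)^j.$$

This proves analyticity. □

**Lemma A.1** (Growth of transforms)**.** *Let $\rho=\rho_t$ and $C=C_t$, with $t>0$. Let $L_1,\dots,L_j$ have the form of $L$, with coefficients $(A_i,b_i,D_i)$, where $b_i$ satisfies Assumption 2.1(a) and $D_i$ is any symmetric matrix. Put $Q_i(\xi)=\frac12\xi^\top(A_iC+CA_i^\top+D_i)\xi$. Then, as $|\xi|\to\infty$,*

$$\frac{\widehat{L_1\cdots L_j\rho}(\xi)}{\hat\rho(\xi)}=\prod_{i=1}^jQ_i(\xi)+o(|\xi|^{2j}),$$

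*uniformly for $t$ in bounded subsets of $(0,\infty)$.*

*Proof.* Set $H_i(x,\xi)=\frac12\xi^\top D_i\xi+\xi\cdot A_ix$. The adjoint satisfies

$$e^{-\xi\cdot x}L_i^*(e^{\xi\cdot x}g)=(H_i+\xi\cdot b_i)g+(D_i\xi+A_ix+b_i)\cdot\nabla g+\tfrac12\operatorname{tr}(D_i\nabla^2g).$$

By induction,

$$e^{-\xi\cdot x}L_j^*\cdots L_1^*e^{\xi\cdot x}=\prod_iH_i+O\big((1+|x|+|\xi|)^{2j-1}\big),$$

with the same bound for each $x$-derivative of the remainder. Integrating by parts, the ratio in the lemma is the expectation of this expression under the tilted law $e^{\xi\cdot x}\rho/\hat\rho(\xi)$.

Under the tilted law, (A.1) gives

$$\log\mathbb E\,e^{\eta\cdot(X-C\xi)}\le K(|\eta|^2+|\eta|+|\xi|).$$

Take $\eta=\pm|\xi|^{1/2}e_k$ and apply Markov's inequality. It follows that $X-C\xi=O(|\xi|^{1/2})$ in every $L^p$ with $p<\infty$. Since $H_i(C\xi,\xi)=Q_i(\xi)$, the claim follows. □

For $L$ itself, the quadratic form is $Q(\xi)=\frac12\xi^\top\dot C_t\xi$, which is positive definite. Consequently $V_j=\operatorname{span}\{\rho,\dots,L^j\rho\}$ has dimension $j+1$, and

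$$u\in\bigcup_nV_n,\quad \hat u/\hat\rho=o(|\xi|^{2j+2})\quad\Longrightarrow\quad u\in V_j. \tag{A.5}$$

We also need a standard Liouville property.

**Lemma A.2.** *Let $\rho>0$ and $f$ be smooth. If $\rho\nabla f$ is integrable and divergence-free, then $f$ is constant.*

*Proof.* Test the divergence against $\chi(x/R)\arctan f$, where $\chi\ge0$ is a cutoff equal to one near the origin. Letting $R\to\infty$ gives $\int\rho|\nabla f|^2/(1+f^2)=0$. □

### A.2 Linear independence of the snapshots

Let $\mu$ be a finite signed measure on $[0,\tau]$, and put $u_s=\int\rho_{t+s}\,\mu(dt)$. Then $u_s$ is the image of $u_0$ under the transition kernel of (2.1). For $\lambda>0$ and a Borel set $H$, Fubini's theorem gives

$$\int_0^\infty e^{-\lambda s}u_s(H)\,ds=\hat\mu(\lambda)\int_\tau^\infty e^{-\lambda s}\rho_s(H)\,ds+\int\mu(dt)\int_t^\tau e^{\lambda(t-s)}\rho_s(H)\,ds. \tag{A.6}$$

**Lemma A.3.** *If $\int\rho_t\,\mu(dt)=0$, then $\mu=0$.*

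*Proof.* The left side of (A.6) vanishes. Fix $\lambda$, take $H=\{x_1>r\}$, and let $r\to\infty$. By Lemma 2.4(a), the last term is $o\big(\inf_{s\in[\tau+1,\tau+2]}\rho_s(H)\big)$. The integral multiplying $\hat\mu(\lambda)$ is at least a positive constant times this infimum. So $\hat\mu(\lambda)=0$ for every $\lambda>0$, and $\mu=0$. □

### A.3 What the pooled law reveals at the last time

**Lemma A.4.** *Let two models have the same pooled law, and let $\tau,\tilde\tau$ be the tops of $\nu,\tilde\nu$.*

(a) *$\rho_\tau=\tilde\rho_{\tilde\tau}$ and $\nu(\{\tau\})\,q_\tau=\tilde\nu(\{\tilde\tau\})\,\tilde q_{\tilde\tau}$.*

(b) *Either both tops are isolated in their supports, or neither is.*

(c) *If neither is isolated, the spaces $V_j$ and $\tilde V_j$ formed at these times agree for every $j$.*

*Proof.* (a) The claim is immediate if $\tau=\tilde\tau=0$. Otherwise $\mathbb P(Y_1>r)>0$, and by (2.3) the conditional law of $T$ given $Y_1>r$ tends to $\delta_\tau$. The conditional law of $X$ thus tends weakly to $\rho_\tau$, and likewise to $\tilde\rho_{\tilde\tau}$.

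For large $|\xi|$, Lemma A.1 shows that $\hat\rho_t(\xi)$ increases on $[0,\tau]$. By (A.1), $\hat\rho_t(\xi)/\hat\rho_\tau(\xi)\to0$ for each $t<\tau$. Dominated convergence gives, for every Borel set $E$,

$$\frac{\mathbb E[e^{\xi\cdot X}1_E(Y)]}{\hat\rho_\tau(\xi)}\longrightarrow\nu(\{\tau\})\,q_\tau(E).$$

The left side is the same in both models.

(b) Suppose $\tau$ is isolated. By (a), both tops carry the same positive mass and make the same contribution to $G$. If this mass is one, we are done. Otherwise remove both atoms and renormalize. The pooled laws still agree, and the first top has decreased. Applying (a) again shows that the second top has a smaller value of $\tilde v$ than before. Hence $\tilde\tau$ was isolated. The converse is symmetric.

(c) Both tops are positive. Define

$$m_j(r)=\int(\tau-t)^jF_r(t)\,\nu(dt)>0.$$

Given $0<\varepsilon<\tau$, choose $[t_1,t_2]\subset(\tau-\varepsilon,\tau)$ of positive $\nu$-measure. Then

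$$m_{j+1}\le\varepsilon m_j+\tau^{j+1}\sup_{[0,\tau-\varepsilon]}F_r,\qquad m_j\ge(\tau-t_2)^j\,\nu([t_1,t_2])\inf_{[t_1,t_2]}F_r.$$

By (2.3), $m_{j+1}(r)/m_j(r)\to0$.

Let $E_0=C_c^\infty(\mathbb R^d)$, and let $E_j\subset E_0$ be the annihilator of $V_{j-1}$. For $f\in E_j$, Taylor's theorem gives, uniformly on $[0,\tau]$,

$$\int f\,d\rho_t=\alpha_j(f)(\tau-t)^j+O\big((\tau-t)^{j+1}\big),\qquad \alpha_j(f)=\frac{(-1)^j}{j!}\int f\,L^j\rho_\tau.$$

The quantity $I_r(f)=\mathbb E[f(X)1\{Y_1>r\}]$ depends only on $G$, and we have shown that $I_r(f)/m_j(r)\to\alpha_j(f)$ on $E_j$. The kernel of $\alpha_j$ in $E_j$ is $E_{j+1}$. It is a proper subspace because $\dim V_j=j+1$.

Suppose $E_j=\tilde E_j$. A vector space is not the union of two proper subspaces, so we can choose $g\in E_j$ outside $E_{j+1}\cup\tilde E_{j+1}$. Then

$$E_{j+1}=\{f\in E_j:\ I_r(f)/I_r(g)\to0\}=\tilde E_{j+1}.$$

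By induction the annihilators agree, and hence so do the finite-dimensional spaces $V_j$ and $\tilde V_j$. □

### A.4 The nested spaces determine the curve

**Proposition A.5** (Rigidity)**.** *Consider two diffusions satisfying Assumption 2.1, in one of cases I–IV. Suppose $\tau,\tilde\tau>0$, $\rho_\tau=\tilde\rho_{\tilde\tau}=:\rho$, and $V_j=\tilde V_j$ for all $j$. Then $\tilde\rho_{\phi(t)}=\rho_t$ on $I$. Moreover, $\phi$ is affine unless all $\rho_t$, $t>0$, are Gaussian with a common mean.*

*Proof.* The point $\tau$ is interior to $I$, and $\phi(\tau)=\tilde\tau$. By analyticity and weak continuity, it suffices to prove the identity on a one-sided neighborhood of $\tau$.

**Step 1: normalization.** The function $\tilde L\rho$ lies in $V_1$ and has integral zero, so $\tilde L\rho=cL\rho$. Lemma A.1 gives $\tilde Q=cQ$, so $c>0$. In case II, $c=1$. In the other cases, change the time unit of the second model to make $c=1$. This preserves the case and multiplies $\phi$ by a constant.

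Set $M=\tilde L-L$. Then $M\rho=0$ and $ML^j\rho\in V_{j+1}$. Since $\tilde Q-Q=0$, Lemma A.1 and (A.5) improve this to

$$MV_j\subset V_j\qquad\text{for every }j. \tag{A.7}$$

**Step 2: equal diffusion matrices.** Suppose $\tilde D=D$. This holds in case II, and also in case I, where $Q(\xi)=\frac12\xi^\top D\xi$. Then $Mu=-\nabla\cdot(wu)$ with $w=\tilde\beta-\beta$. The field $w$ is smooth and globally Lipschitz, so it has a flow of diffeomorphisms $\Psi_s$, $s\in\mathbb R$.

For $u\in V_j$, define $u_s=\exp(sM|_{V_j})u$. This is a smooth solution of the continuity equation. Along characteristics,

$$u_s(\Psi_s(x))\det\nabla\Psi_s(x)=u(x),$$

so $\|u_s\|_{L^1}=\|u\|_{L^1}$. Thus $M|_{V_j}$ generates a bounded group. It is therefore diagonalizable over $\mathbb C$ with purely imaginary eigenvalues. By (A.7) it is also real and triangular, so its eigenvalues are real. Hence $M|_{V_j}=0$.

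It follows that $\tilde L^j\rho=L^j\rho$ for all $j$. By analyticity, $\tilde\rho_{\tilde\tau+s}=\rho_{\tau+s}$ for small $|s|$, and $\phi$ is affine.

**Step 3: gradient flows with unequal noise.** In case III write $\beta=\nabla U$ and $D=2aI_d$, and similarly for the second model. By Step 2 we may assume $\tilde a\ne a$. Put

$$\ell=\frac{\tilde U-U}{\tilde a-a},\qquad\psi=a\ell-U.$$

The equation $M\rho=0$ says that $\rho\nabla(\log\rho-\ell)$ is divergence-free. This field is integrable by Lemma 2.4(b), so Lemma A.2 gives $\rho\propto e^\ell$. With $Nf=\rho^{-1}\nabla\cdot(\rho\nabla f)$, direct calculation now gives

$$M(\rho f)=(\tilde a-a)\rho\,Nf,\qquad L(\rho f)=\rho\,(aNf+\nabla\psi\cdot\nabla f+fN\psi). \tag{A.8}$$

Let $W_j=V_j/\rho$. For $f=u/\rho\in W_j$, the field $\rho\nabla f=\nabla u-u\nabla\ell$ is integrable. By (A.7) and Lemma A.2, $N$ maps $W_j$ into itself, with kernel the constants. Its range is therefore the subspace of $W_j$ with $\rho$-mean zero. A second use of Lemma A.2 shows that, for smooth $f$ with $\rho\nabla f$ integrable,

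$$Nf\in W_j\quad\Longrightarrow\quad f\in W_j. \tag{A.9}$$

Take $f=1$ in (A.8). Then $N\psi=L\rho/\rho$ is a nonzero element of $W_1$, so $\psi$ is a nonconstant element of $W_1$. Subtracting its mean, we obtain $N\psi=-\lambda\psi$ for some $\lambda$.

Now take $f=\psi$. This gives $-a\lambda\psi+\frac12N(\psi^2)\in W_2$, so $\psi^2\in W_2$ by (A.9). Consequently

$$W_2=\operatorname{span}\{1,\psi,\psi^2\},\qquad|\nabla\psi|^2=\tfrac12N(\psi^2)+\lambda\psi^2\in W_2. \tag{A.10}$$

Write $\nabla\psi=Bx+O(1)$. The circulation of $\nabla\psi$ around large circles vanishes, so $B$ is symmetric. Applying Lemma A.1 to $L\rho=\nabla\cdot(\rho\nabla\psi)$ gives $Q(\xi)=-\xi^\top BC_\tau\xi$. Evaluating at eigenvectors of $B$ shows that $B\prec0$.

Thus $\psi$ tends to $-\infty$ quadratically, while $|\nabla\psi|^2=O(1+|x|^2)$. By (A.10), $|\nabla\psi|^2$ is an affine function of $\psi$, and it vanishes where $\psi$ is maximal. A suitable positive multiple $\omega$ of $\max\psi-\psi$ therefore satisfies

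$$|\nabla\omega|^2=2\omega,\qquad\text{and hence}\qquad\nabla^2\omega\,\nabla\omega=\nabla\omega.$$

Along the flow $\dot x=-\nabla\omega(x)$ we have $\nabla\omega(x_s)=e^{-s}\nabla\omega(x_0)$. Each trajectory thus converges to $x_0-\nabla\omega(x_0)$, a point of $\{\omega=0\}$. So $x\mapsto x-\nabla\omega(x)$ is a smooth retraction of $\mathbb R^d$ onto this compact set.

The image of a smooth retraction of a connected boundaryless manifold is a submanifold without boundary [12, Section 1]. Ours is compact and contractible, so it is a single point $m$. Hence $\omega=\frac12|x-m|^2$.

Finally, $N\omega=d+(x-m)\cdot\nabla\ell$, and $N\omega+\lambda\omega$ is constant. Evaluating at $m$ gives $(x-m)\cdot\nabla\ell=-\lambda\omega$, so $\ell=\ell(m)-\lambda\omega/2$. Therefore $\rho$ is an isotropic Gaussian centered at $m$, and both drifts are multiples of $x-m$. From $\tau$ and $\tilde\tau$ onward,

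$$\rho_t=\mathcal N(m,v(t)I_d),\qquad\tilde\rho_s=\mathcal N(m,\tilde v(s)I_d).$$

These formulas extend to all positive times by analyticity. The curves agree, and we are in the stated exception.

**Step 4: linear Gaussian dynamics.** In case IV, $\Lambda_t(\xi)=\log\hat\rho_t(\xi)=\xi\cdot m_t+\frac12\xi^\top C_t\xi$. Suppose $\tilde\Lambda_{\phi(t)}-\Lambda_t$ is not identically zero. Let $p(\xi)$ be its first nonzero time derivative at $\tau$, of order $n\ge1$. This polynomial has degree at most two and no constant term. It has no $\xi_1^2$ term, because $\tilde v\circ\phi=v$.

The function $u=\partial_t^n(\tilde\rho_{\phi(t)}-\rho_t)|_{t=\tau}$ lies in $V_n$ and satisfies $\hat u=p\hat\rho$. By (A.5), $u\in V_1$, so $p=c_0+c_1\dot\Lambda_\tau$. The constant term gives $c_0=0$. The $\xi_1^2$ term gives $c_1\dot v(\tau)=0$. Thus $p=0$, a contradiction, and the curves agree.

Since $\dot m_t=e^{At}\dot m_0$, (A.3) shows that $\kappa=\dot m_t^\top\dot C_t^{-1}\dot m_t$ is constant in time. The chain rule gives $\kappa=\phi'(t)\tilde\kappa$. If the mean is not constant, then $\kappa>0$ and $\phi'$ is constant. □

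### A.5 Recovery of the labelled law

*Proof of Theorem 2.5(a), cases I–IV.* Let $\Pi$ and $\tilde\Pi$ be the laws of $(v(T),X,Y)$ and $(\tilde v(\tilde T),\tilde X,\tilde Y)$. It suffices to prove $\Pi=\tilde\Pi$.

Suppose not, and let $w$ be the top of the first marginal of $|\Pi-\tilde\Pi|$. The two laws agree where the first coordinate exceeds $w$. Remove this common part and renormalize. We obtain two models with equal pooled laws whose labelled laws differ on $\{v>w-\varepsilon\}$ for every $\varepsilon>0$. By Lemma A.4(a), their tops satisfy $v(\tau)=\tilde v(\tilde\tau)=w$.

If the tops are isolated, Lemma A.4(a) says that the labelled laws agree on $\{v>w-\varepsilon\}$ for small $\varepsilon$. This is a contradiction.

Otherwise, Lemma A.4(b),(c) and Proposition A.5 give $\tilde\rho_{\phi(t)}=\rho_t$ on $I$. Exchanging the models if necessary, assume $v(0)\le\tilde v(0)$. Then $\nu'=(\phi^{-1})_\#\tilde\nu$ is a well-defined law on $[0,\tau]$. Equality of the pooled laws gives, for every Borel set $E$,

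$$\int\rho_t\,\big[q_t(E)\,\nu(dt)-\tilde q_{\phi(t)}(E)\,\nu'(dt)\big]=0.$$

By Lemma A.3, the signed measure in brackets vanishes. So the labelled laws agree, again a contradiction. □

### A.6 Simultaneous pairs

We first strengthen Lemma A.3 by showing that cancellation between snapshots cannot lower the matrix that governs their tails.

**Lemma A.6.** *Let $\mu$ be a finite signed measure on $[0,\tau]$ with top $\tau$, and let $u_0=\int\rho_t\,\mu(dt)$. Suppose that $0\preceq S\preceq C_\tau$ and*

$$\int e^{\xi\cdot x}\,|u_0|(dx)\le K\exp\big(\tfrac12\xi^\top S\xi+K|\xi|\big)\qquad\text{for all }\xi.$$

*Then $S=C_\tau$.*

*Proof.* We use the following classical consequence of the Paley–Wiener and Phragmén–Lindelöf theorems [3]: a finite compactly supported signed measure with top $\tau$ satisfies

$$\limsup_{\lambda\to\infty}\lambda^{-1}\log|\hat\mu(\lambda)|=\tau. \tag{A.11}$$

Fix a unit vector $n$, and set

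$$H_r=\{n\cdot x>r\},\qquad c(s)=n^\top C_sn,\qquad\delta(s)=n^\top e^{As}(C_\tau-S)e^{A^\top s}n\ge0.$$

Started from $x$, the state at time $s$ is the sum of $e^{As}x$, a centered Gaussian with covariance $C_{\tau+s}-e^{As}C_\tau e^{A^\top s}$, and a remainder bounded uniformly in $x$. Chernoff's inequality therefore gives, for large $r$ and locally uniformly in $s\ge0$,

$$|u_s|(H_r)\le K\exp\Big(-\frac{(r-K)^2}{2(c(\tau+s)-\delta(s))}\Big). \tag{A.12}$$

Here and below $1/0=\infty$. For $\gamma>0$ define

$$J(s)=\gamma s+\frac1{2c(s)}\quad(s\ge0),\qquad J_1(s)=\gamma s+\frac1{2(c(s)-\delta(s-\tau))}\quad(s\ge\tau).$$

For all sufficiently small $\gamma$ we have $J(\tau+1)<1/(2c(\tau))\le\min_{[0,\tau]}J$. So every minimizer of $J$ exceeds $\tau$.

In (A.6), take $H=H_r$ and $\lambda=\gamma r^2$, and multiply by $e^{-\lambda\tau}$. Call $\limsup_{r\to\infty}r^{-2}\log|\cdot|$ the *rate* of a term. Large values of $s$ are negligible, because all the measures have bounded mass.

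- The first term on the right has rate $-\min J$, by (A.2) and (A.11).
- The second has rate at most $-\min_{[0,\tau]}J$, which is strictly smaller.
- The left side has rate at most $-\min J_1$, by (A.12).

Thus $\min J_1\le\min J$. Since $J_1\ge J$, a minimizer $s$ of $J_1$ also minimizes $J$ and satisfies $\delta(s-\tau)=0$. The equation $J'(s)=0$ reads $\gamma=\dot c(s)/(2c(s)^2)$, so different values of $\gamma$ give different values of $s$. The analytic function $\delta$ therefore has uncountably many zeros, and $\delta(0)=0$. Since $n$ was arbitrary, $S=C_\tau$. □

*Proof of Theorem 2.5(a), case V.* The argument is modeled on uniqueness of triangular operator factorizations [5].

For Borel $f$ of at most exponential growth, put $Pf(t)=\int f\,d\rho_t$. These functions are dense in $L^2(\nu)$ by Lemma A.3, and $\langle Pf,Pg\rangle=\int f\otimes g\,dG$. So there is a unitary map $\mathcal U:L^2(\nu)\to L^2(\tilde\nu)$ with $\mathcal UPf=\tilde Pf$. Taking inner products gives

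$$\int\rho_t\,h(t)\,\nu(dt)=\int\tilde\rho_s\,(\mathcal Uh)(s)\,\tilde\nu(ds),\qquad h\in L^2(\nu). \tag{A.13}$$

Let $\mathcal H_w\subset L^2(\nu)$ consist of the functions that vanish where $v>w$. We claim that $\mathcal U\mathcal H_w\subset\tilde{\mathcal H}_w$, and may assume $\mathcal H_w\ne0$. Let $\tau$ be the top of $\nu$ restricted to $\{v\le w\}$. Let $\sigma$ be the least number such that every member of $\mathcal U\mathcal H_w$ vanishes $\tilde\nu$-almost everywhere on $(\sigma,\infty)$.

For $f=e^{\xi\cdot x}$, the projections of $Pf$ onto $\mathcal H_w$ and of $\tilde Pf$ onto $\mathcal U\mathcal H_w$ have equal norms. Hence

$$\int_{[0,\tau]}(Pf)^2\,d\nu\le\int_{[0,\sigma]}(\tilde Pf)^2\,d\tilde\nu.$$

Letting $\xi\to\infty$ along rays and using (A.1) gives $C_\tau\preceq\tilde C_\sigma$.

For each $k$, the members of $\mathcal U\mathcal H_w$ that vanish on $(\sigma-1/k,\infty)$ form a proper closed subspace. By Baire's theorem there is $h\in\mathcal H_w$ such that $(\mathcal Uh)\,\tilde\nu$ has top $\sigma$. By (A.13) and (A.1), Lemma A.6 applies to this measure in the second model, with $S=C_\tau$. Therefore $\tilde C_\sigma=C_\tau$ and $\tilde v(\sigma)\le w$, which proves the claim.

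By symmetry, $\mathcal U\mathcal H_w=\tilde{\mathcal H}_w$. So $\mathcal U$ intertwines the corresponding orthogonal projections, and

$$\mathbb E\big[1\{v(T)\le w\}f(X)g(Y)\big]=\langle1_{\{v\le w\}}Pf,Pg\rangle$$

has the same value in both models, for every $w$ and all bounded $f,g$. Thus $\Pi=\tilde\Pi$. □

### A.7 Physical time, dynamics and consistency

*Proof of Theorem 2.5(b).* By part (a) and continuity, $\tilde\rho_{\phi(t)}=\rho_t$ on the support of $\nu$. In case I, $v$ and $\tilde v$ are affine. In case II, $C$ and $\tilde C$ solve the same autonomous equation and pass through a common matrix, so $\phi$ is a translation.

Suppose now that support points increase strictly to $\tau$. Then $\tau>0$ and $\phi(\tau)>0$, and analyticity extends the identity $\tilde\rho_{\phi(t)}=\rho_t$ to $I$. Differentiating at $\tau$ gives $V_j=\tilde V_j$. The assertion for cases III and IV follows from Proposition A.5.

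For the last assertion, (A.3) shows that the eigenvalues of $\dot C_t^{-1}\ddot C_t$, which are real, do not depend on $t$. The same is true in the second model. Differentiating $C=\tilde C\circ\phi$ gives

$$\dot C^{-1}\ddot C=\phi'\,\big(\dot{\tilde C}^{-1}\ddot{\tilde C}\big)\circ\phi+(\phi''/\phi')\,I_d.$$

The gap between the largest and smallest eigenvalue is thus multiplied by $\phi'$. If the gap is nonzero, $\phi'$ is constant. If it is zero, then $A\dot C_0+\dot C_0A^\top=\alpha\dot C_0$ for some $\alpha$. Testing against left eigenvectors of $A$ then shows that every eigenvalue of $A$ has real part $\alpha/2$. □

*Proof of Corollary 2.6.* Rescale time so that $c=1$. Then $(\tilde L-L)\rho_t=0$ on an interval, and hence for all $t>0$ by analyticity. Parts (a) and (b) now follow by the arguments for labelled data in [7, 15], which we include for completeness.

(a) If $\tilde a\ne a$, Lemma A.2 gives $\rho_t\propto\exp((\tilde U-U)/(\tilde a-a))$ for every $t>0$. This contradicts $\dot v>0$. So $\tilde a=a$, and Lemma A.2 shows that $\tilde U-U$ is constant. For the companion, $\tilde q_{\phi(t)}=q_t$ holds on the support of $\nu$ by continuity, and on an interval by analyticity. The same argument applies.

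(b) In case I, differentiating $C=\tilde C\circ\phi$ gives $D=\tilde D$. In case II this is assumed. With $w=\tilde\beta-\beta$ we then have $\nabla\cdot w+w\cdot\nabla\log\rho_t=0$. Subtracting this equation at two times shows that $w(x)$ is orthogonal to all the stated vectors.

(c) Either hypothesis gives $v(0)=\tilde v(0)$. Hence $0\in I$ and $\phi(0)=0$, and Theorem 2.5(b) applies. □

*Proof of Corollary 2.8.* The Gaussian-kernel MMD is a metric and is continuous under weak convergence. Almost surely $G_N\to G(\theta_0)$ weakly, so

$$\mathrm{MMD}(G(\theta_N),G(\theta_0))\le2\,\mathrm{MMD}(G_N,G(\theta_0))\longrightarrow0.$$

Every limit point of $(\theta_N)$ therefore has pooled law $G(\theta_0)$. Since $v(t)=t$ throughout $\Theta$, Theorem 2.5(a) shows that it also has the true labelled law. Compactness completes the proof. □

### A.8 Counterexamples

*Proof of Proposition 2.7.* (a) Let $L=\partial_x^2$. Take the probability densities $\rho_0\propto(1-x^2)_+^6$ on $\mathbb R$ and $g\propto t^3(1-t)^3$ on $[0,1]$. Just inside the endpoints of the respective supports, $\rho_0''''>0$ and $g''>0$. So for small $\varepsilon>0$, both $\tilde\rho_0=\rho_0+\varepsilon\rho_0''''$ and $g+\varepsilon g''$ are probability densities.

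The heat flow from $\tilde\rho_0$ is $\tilde\rho_t=\rho_t+\varepsilon\partial_t^2\rho_t$. Integrating by parts twice,

$$\int_0^1\tilde\rho_t\,g\,dt=\int_0^1\rho_t\,(g+\varepsilon g'')\,dt.$$

If $\tilde\rho_s=\rho_t$, Lemma 2.4(a) forces $s=t$. This is impossible, because the transforms at equal times differ by the factor $1+\varepsilon\xi^4$.

(b) Let $\tilde q_t(y)\propto e^{ty}$ on $[-1,1]$, and put $h(t,y)=g(t)\tilde q_t(y)$. Near $t=0$ and $t=1$, the term $g''\tilde q_t$ dominates $\partial_t^2h$, uniformly in $y$. So $h+\varepsilon\partial_t^2h>0$ for $0<t<1$ when $\varepsilon$ is small. Its integral in $y$ is $g+\varepsilon g''$, so it equals $(g+\varepsilon g'')q_t$ for some probability densities $q_t$. The same integration by parts gives

$$\int_0^1\tilde\rho_t\otimes\tilde q_t\;g\,dt=\int_0^1\rho_t\otimes q_t\,(g+\varepsilon g'')\,dt.$$

(c) Start $dX=-X\,dt+\sqrt2\,dW$ and $d\tilde X=dW$ at zero. Their snapshots are $\mathcal N(0,1-e^{-2t})$ and $\mathcal N(0,s)$. Give each an independent replicate as companion, and set $\tilde T=1-e^{-2T}$ with $T$ uniform on $[0,1]$. The pooled laws agree, the models fall under each of cases III–V, and $\phi(t)=1-e^{-2t}$ is not affine. □
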